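# The Exact Strictness of the Primal-Dual Steiner Forest Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fleischer, Könemann, Leonardi, and Schäfer [*SIAM J. Comput.*, 39 (2010), pp. 3616–3632] proved that the Steiner forest algorithm of Agrawal, Klein, and Ravi is 3-strict and 4-group-strict. They also gave a lower bound of 8/3 for cost shares that sum to at most half the cost of the computed forest. We show that the right constant is 3 for both notions. We construct instances on which no cost shares that sum to at most the optimum are $(3-\epsilon)$-strict. This lower bound holds for every way of breaking ties, with or without reverse deletion. We also prove that the algorithm is 3-group-strict when it is run without reverse deletion and ties are broken by a fixed perturbation of the costs. The latter result lowers from 6 to 5 the guarantees of the resulting sampling algorithms for multicast rent-or-buy and for unrooted stochastic Steiner tree in the black-box model.

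**Key words.** Steiner forests, strict cost shares, primal-dual algorithms, lower bounds, rent-or-buy problems

**AMS subject classifications.** 68Q25, 68W25, 68W40

## 1. Introduction

An instance of the *Steiner forest problem* consists of a connected graph $G=(V,E)$ with edge costs $c\ge 0$ and a collection $R$ of $k$ *groups*, each a set of at least two vertices. We seek a cheapest forest in which every group is connected, and write $\mathsf{opt}_R$ for its cost. In the *multicast rent-or-buy* (MuRoB) *problem*, each group also has a demand. An edge can be rented at a price proportional to the demand that uses it, or bought outright at a fixed multiple of its cost. The *multicommodity rent-or-buy problem* is the case in which all groups are pairs.

The sample-and-augment framework of Gupta et al. [7] buys a Steiner forest for a random sample of the groups and rents whatever else is needed. Its analysis depends on how useful the forest is to a group that was left out. Let $F_{-g}$ be the output of a Steiner forest algorithm on $R_{-g}=R\setminus\{g\}$. Let $c_{G|F_{-g}}(g)$ be the minimum cost of connecting $g$ once the trees of $F_{-g}$ are contracted. The algorithm is *$\beta$-group-strict* if every instance has cost shares $\xi_g\ge0$ with

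$$\sum_{g\in R}\xi_g\le \mathsf{opt}_R\qquad\text{and}\qquad c_{G|F_{-g}}(g)\le\beta\,\xi_g\quad\text{for all } g\in R. \tag{1}$$

It is *$\beta$-strict* if this holds whenever all groups are pairs.

An $\alpha$-approximate, $\beta$-group-strict algorithm yields a randomized $(\alpha+\beta)$-approximation for MuRoB, and strictness suffices for the multicommodity case [7]. Gupta and Pál [8] derive the same guarantee from group-strictness for the unrooted *stochastic Steiner tree* (SST) *problem* in the black-box model. There, one group is drawn from a distribution that can only be sampled, and edges become more expensive by a common factor once that group is revealed.

Fleischer et al. [4] showed that the 2-approximate primal-dual algorithm AKR of Agrawal, Klein, and Ravi [1] is 3-strict and 4-group-strict. Their lower bound of 8/3 assumes that the shares sum to at most half the cost of the computed forest. That budget can be much smaller than the one allowed by (1). Their work therefore leaves three possibilities open: a better division of the same budget, a gain from using the full budget, and a real difference between pairs and groups.

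**Our contributions.** We settle all three. Let GW denote the algorithm of Goemans and Williamson [5], which grows the same dual solution as AKR and ends by deleting all unnecessary edges.

**Theorem 1.** *For every $m\ge3$ there is an instance with $k=m^2(m+4)$ pairs on which both* AKR *and* GW, *however they break ties, satisfy*

$$\sum_{g\in R}c_{G|F_{-g}}(g)\ \ge\ \Big(3-\frac{33}{m+9}\Big)\mathsf{opt}_R .$$

*Hence neither algorithm is $\beta$-strict for any $\beta<3$. On the same instance, both return a forest of cost at least $\big(2-\frac{15}{m+9}\big)\mathsf{opt}_R$.*

Thus no choice of cost shares brings $\alpha+\beta$ below 5 for these two algorithms. This is a limit on the analysis through strictness; it does not determine the expected cost of sample-and-augment itself. Our second theorem shows that larger groups are no worse than pairs.

**Theorem 2.** *Algorithm* AKR, *without reverse deletion and with ties broken by the fixed perturbation of section 2.1, is 3-group-strict.*

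With [7, 8], this gives randomized 5-approximations for MuRoB and for unrooted black-box SST. We do not claim Theorem 2 for GW.

**Table 1.** *Bounds for* AKR *and for the sampling algorithms built on it. The bound marked $\star$ assumes shares that sum to at most half the forest cost.*

| | Fleischer et al. [4] | This paper |
|---|---|---|
| Strictness, lower bound | $8/3^\star$ | 3 |
| Strictness, upper bound | 3 | 3 |
| Group-strictness, upper bound | 4 | 3 |
| Ratio for MuRoB | 6 | 5 |
| Ratio for unrooted SST | 6 | 5 |

**Related work.** The earlier strict algorithms [3, 7, 8] buy more edges than AKR does, and Theorem 1 makes no statement about them. Gupta and Kumar [6] use a different algorithm to obtain constant strictness in a stronger sense, in which an arbitrary set of pairs is removed at once. Approximation ratios below 2 are now known for Steiner forest [2, 9], but we know of no strictness bounds for those algorithms.

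The idea of giving each purchased path two *witnesses* is due to Fleischer et al. Our Lemmas 1 and 2 are versions of [4, Lemmas 4–6], reproved in the form we need. The degree count in Lemma 5 follows [5]. Fleischer et al. split the cost of each edge between its witnesses, with an uneven split that applies only to pairs. We instead determine which collisions a group really needs and count these at each moment of the execution. In the lower bound, the hubs that make the optimum cheap adapt the standard tight example for the spanning tree heuristic.

**Outline of paper.** Section 2 describes AKR and its witnesses. Section 3 defines the cost shares and proves Theorem 2. Section 4 proves Theorem 1 and depends only on section 2.1.

## 2. The primal-dual algorithm and its witnesses

### 2.1. The algorithm

AKR maintains forests $F\subseteq T$, both initially empty. The components of $(V,T)$ are called *moats*, and $T[u,v]$ denotes the $u,v$-path in $T$. A group is *active* while it is not contained in one moat. A *terminal* is a vertex of some group, and it is active while some group containing it is active. Groups may overlap. A moat is active if it contains an active terminal or, equivalently, if it separates some group.

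The dual variable $y_U$ of each active moat $U$ grows at unit rate. The *radius* of a vertex $x$ is $\rho_x=\sum_{U\ni x}y_U$. An edge $uv$ between distinct moats becomes *tight* when $\rho_u+\rho_v=c(uv)$, and it is then added to $T$. There are two kinds of events.

- In an *absorption*, only one of the two moats is active, and $F$ does not change.
- In a *collision*, both are active. AKR chooses an active terminal in each and adds the $T$-path between them to $F$.

By induction, the active terminals of a moat lie in one tree of $F$. Hence the choice in a collision is immaterial, and each group $g$ is connected in $F$ at the time $\tau_g$ when it becomes inactive. Once no group is active, AKR returns $F$. GW returns the unique minimal feasible subset of $T$, which is contained in $F$.

Let $\mathcal A^\theta$ be the set of active moats at time $\theta$. For $Z\subseteq T$, let $x_\theta(Z)=\sum_{U\in\mathcal A^\theta}|\delta(U)\cap Z|$, where $\delta(U)$ is the set of edges leaving $U$. Tightness of the edges of $T$ and weak duality give

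$$c(Z)=\int_0^\infty x_\theta(Z)\,d\theta,\qquad \int_0^\infty|\mathcal A^\theta|\,d\theta=\sum_Uy_U\le\mathsf{opt}_R. \tag{2}$$

Strictness compares different runs, so ties should be broken consistently. Number the edges and add $\eta^i$ to the cost of the $i$th edge, for a sufficiently small $\eta>0$. Given the earlier events, the time at which an edge $e$ would become tight is a linear form in $c(e)$ and the costs of edges already in $T$, with a nonzero coefficient on $c(e)$. The times of two competing edges therefore differ by a nonzero polynomial in $\eta$. For all small $\eta$, no run has simultaneous events, and the order of events does not depend on $\eta$.

In sections 2 and 3 we work with the perturbed costs. The edge sets that we construct depend only on the order of events, so our inequalities carry over to the original costs as $\eta\to0$.

### 2.2. Witnesses

We mark objects of the run $\mathsf{AKR}(R_{-g})$ by $-g$. Unmarked objects belong to $\mathsf{AKR}(R)$.

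**Lemma 1.** *At every time before $\tau_g$, the following hold.*

(a) *Each moat of $\mathsf{AKR}(R_{-g})$ lies within a moat of $\mathsf{AKR}(R)$, and $\rho^{-g}_x\le\rho_x$ for all $x$.*

(b) *Each moat of $\mathsf{AKR}(R)$ that is disjoint from $g$ is a moat of $\mathsf{AKR}(R_{-g})$, with the same tree and the same radii.*

*In particular, a group $h\ne g$ that is active in $\mathsf{AKR}(R)$ is also active in $\mathsf{AKR}(R_{-g})$.*

*Proof.* We use induction over the events of both runs. Between events, a moat of $\mathsf{AKR}(R)$ that meets $g$ is active, so its radii grow at the largest possible rate. A moat disjoint from $g$ is active in both runs or in neither.

Suppose $\mathsf{AKR}(R_{-g})$ adds an edge. If its ends lie in different moats of $\mathsf{AKR}(R)$, then by (a) it is tight in that run too and is added. If they lie in the same moat, that moat meets $g$ by (b). Conversely, if $\mathsf{AKR}(R)$ adds an edge between two moats disjoint from $g$, then by (b) the other run adds it as well. Both statements are preserved. ∎

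Number the collisions of $\mathsf{AKR}(R)$ in order, and let collision $i$ add the edge $e_i$ to $T$ at time $\tau_i$. For each terminal, fix as its *owner* a group $h$ that contains it and has the largest $\tau_h$.

Fix $i$. A moat that exists before time $\tau_i$ is *$i$-lasting* if it contains a terminal that remains active until $\tau_i$. We give each vertex $x$ a label $\omega_i(x)$ when it first belongs to such a moat:

- If $\{x\}$ is $i$-lasting at time 0, then $\omega_i(x)=x$.
- If an edge $uv$ joins an $i$-lasting moat containing $u$ to a moat $M\ni v$ that is not $i$-lasting, then $\omega_i(x)=\omega_i(u)$ for all $x\in M$.

By induction, all vertices of $T[\omega_i(x),x]$ have the label $\omega_i(x)$. The *witnesses* $w_i,w_i'$ of collision $i$ are the labels of the two ends of $e_i$. Put $P_i=T[w_i,w_i']$. The forest $F$ after collision $i$ is then $F_i=P_1\cup\dots\cup P_i$, and $e_i\in F_i\setminus F_{i-1}$.

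For a group $g$, define

$$J_g=\{i:\tau_i\le\tau_g\},\qquad W_g=\{i\in J_g: g\text{ owns }w_i\text{ or }w_i'\},\qquad B_g=\bigcup_{i\in J_g\setminus W_g}P_i .$$

Each collision belongs to at most two of the sets $W_g$.

**Lemma 2.** $B_g\subseteq F_{-g}$.

*Proof.* Fix $i\in J_g\setminus W_g$. Suppose $x$ is labeled at time $\sigma<\tau_i$ and $g$ does not own $\omega_i(x)$. We claim that $T[\omega_i(x),x]\subseteq T_{-g}$ at time $\sigma$, and that $x$ has the same radius in both runs throughout $[0,\tau_i]$.

By Lemma 1, the terminal $\omega_i(x)$ is active in both runs until $\tau_i$. This proves the claim for $\sigma=0$.

For $\sigma>0$, let $uv$ and $M\ni x$ be as in the labeling rule. The claim holds for $u$ by induction. Since $M$ is not $i$-lasting, it is disjoint from $g$. By Lemma 1, it is a moat with the same tree in both runs, and its vertices have the same radii up to time $\sigma$. Thus $uv$ also becomes tight at time $\sigma$ in $\mathsf{AKR}(R_{-g})$, which gives the required path. From then on, $x$ shares a moat with $\omega_i(x)$ in both runs, so its radius grows at unit rate until $\tau_i$. This proves the claim.

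Apply the claim to both ends of $e_i$. By Lemma 1(a), they lie in different moats of $\mathsf{AKR}(R_{-g})$ before $\tau_i$. These moats contain the active terminals $w_i$ and $w'_i$, and they collide along $e_i$ at time $\tau_i$. The $T_{-g}$-path between the witnesses is $P_i$, so $P_i\subseteq F_{-g}$. ∎

**Lemma 3.** *If $i\in W_g$, then $e_i\notin B_g$.*

*Proof.* Let $u$ be an end of $e_i$ whose label $w=\omega_i(u)$ is owned by $g$. No path $P_j$ with $j<i$ contains $e_i$, so suppose that $e_i\in P_j$ with $j\in J_g$ and $j>i$.

A moat containing $w$ is $j$-lasting, and a moat that is not $i$-lasting is not $j$-lasting. Each step that passes on the label $w$ in the definition of $\omega_i$ therefore does the same for $\omega_j$. Hence $\omega_j(u)=w$. Every vertex of $P_j$ has $\omega_j$-label $w_j$ or $w_j'$, so $w$ is a witness of $j$ and $j\in W_g$. ∎

## 3. Group-strict cost shares

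### 3.1. Cost share assignment

The *demand hypergraph* $H$ at a given time has the active moats as its nodes. Each active group contributes one hyperedge, consisting of the moats that it meets. Let $H-g$ be $H$ without the hyperedge of $g$, if there is one.

A collision is *linking* if, just before it occurs, its two moats lie in different components of $H$. It is *critical for $g$* if they lie in different components of $H-g$. A linking collision is critical for every group.

The point of this definition is that $g$ can bypass a noncritical collision by traveling through other groups, all of which are connected in $F_{-g}$. Accordingly, let

$$Z_g=\Big(\bigcup_{i\in J_g}P_i\Big)\setminus\{e_i: i\in W_g\text{ is not critical for }g\}.$$

By Lemma 3, $B_g\subseteq Z_g$. We say that an edge set $Z$ *serves* $g$ if $g$ is connected in the graph obtained from $(V,Z)$ by adding a clique on every other group.

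**Lemma 4.** *$Z_g$ serves $g$.*

*Proof.* Write $u\sim v$ if $u$ and $v$ are connected by $Z_g$ and the added cliques. We show by induction on $i\in J_g$ that every edge of $F_i$ has equivalent ends. This suffices, since $g$ is connected in $F$ at time $\tau_g$.

The only edge of $F_i\setminus F_{i-1}$ that can be missing from $Z_g$ is $e_i$. If it is missing, the two colliding moats are joined by a chain of hyperedges of other groups. Within each moat of the chain, the active terminals are connected in $F_{i-1}$. Hence $w_i\sim w_i'$. All other edges of $P_i$ have equivalent ends, and therefore so does $e_i$. ∎

Let $Q_g$ be an inclusion-minimal subset of $Z_g\setminus B_g$ such that $B_g\cup Q_g$ serves $g$, and define

$$\xi_g=\tfrac13\,c(Q_g).$$

The forest $F_{-g}$ contains $B_g$ and connects every other group, so

$$c_{G|F_{-g}}(g)\le c(Q_g)=3\xi_g. \tag{3}$$

### 3.2. Bounding the total cost share

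Fix a time $\theta$ at which no event occurs, and let $n=|\mathcal A^\theta|$. Call collision $i$ *late* if $\tau_i>\theta$. Our goal is to show that $\sum_g x_\theta(Q_g)\le3n$.

For a subset $Z$ of the final forest $T$, let $Z/\theta$ be obtained from $(V,Z)$ by contracting each moat of time $\theta$ to a node and discarding loops. Moats are subtrees of $T$, so $Z/\theta$ is a forest. Call the $n$ nodes in $\mathcal A^\theta$ *marked*, and call a component marked if it contains a marked node. Define

$$r(Z)=n-(\text{number of marked components of }Z/\theta).$$

Adding edges to $Z$ never decreases $r(Z)$. If $i$ is late, then $P_i$ contracts to a path with two distinct marked ends. Otherwise it contracts to a single node.

**Lemma 5.** $x_\theta(Q_g)\le2\big(r(Z_g)-r(B_g)\big)$.

*Proof.* Call $Z$ *trim* if no unmarked node has degree 1 in $Z/\theta$. For trim $Z$, summing degrees in each nontrivial tree gives

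$$x_\theta(Z)=2r(Z)-\sum_{M\text{ unmarked}}\max\{\deg_{Z/\theta}(M)-2,\,0\}. \tag{4}$$

The set $B_g$ is trim, because $B_g/\theta$ is a union of paths with marked ends.

The set $B_g\cup Q_g$ is also trim. Otherwise, exactly one of its edges leaves some inactive moat $M$, and this edge belongs to $Q_g$ because $B_g$ is trim. Since $M$ separates no group, no clique edge leaves $M$, and $g$ lies entirely inside or entirely outside $M$. The edge is then not needed to serve $g$, contrary to the minimality of $Q_g$.

The sum in (4) is at least as large for $B_g\cup Q_g$ as for $B_g$. Subtracting gives $x_\theta(Q_g)\le 2(r(B_g\cup Q_g)-r(B_g))$, and $B_g\cup Q_g\subseteq Z_g$. ∎

For late $i$, let $p_i=r(F_i)-r(F_{i-1})-1$. Let $\chi_{ig}$ be 1 if $i$ is critical for $g$, and 0 otherwise.

**Lemma 6.** *We have $p_i\ge0$ for every late $i$, and*

$$r(Z_g)-r(B_g)\le\sum_{\text{late }i\in W_g}(p_i+\chi_{ig}).$$

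*Proof.* Let $i$ be late, and let $K_0,\dots,K_\ell$ be the components of $F_{i-1}/\theta$ that $P_i$ visits, in order. The new edges of $F_i/\theta$ are the $\ell$ edges joining consecutive components, and $e_i$ is one of them. Exactly $p_i+2$ of these components are marked. They include $K_0$ and $K_\ell$, so $p_i\ge0$.

For $i\in J_g\cup\{0\}$, put $Z^i=Z_g\cap F_i$, and let $B^i$ be the union of the paths $P_j$ with $j\le i$ and $j\notin W_g$. Then $B^i\subseteq Z^i\subseteq F_i$, and $r$ vanishes on all three sets before the first late collision.

Fix a late $i\in J_g$. The terminals of $g$ are active just before $\tau_i$. Those in the colliding moats are therefore connected in $F_{i-1}$ to $w_i$ or $w_i'$. Consequently the inner components $K_1,\dots,K_{\ell-1}$ contain no terminal of $g$. An edge of an inner component lies on some $P_j$ with $j<i$. Both witnesses of $j$ lie in that component, so $j\notin W_g$. It follows that the inner components are also components of $B^{i-1}/\theta$ and of $Z^{i-1}/\theta$.

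If $i\notin W_g$, adding $P_i$ to $B^{i-1}$ joins the components of the two witnesses and the $p_i$ marked inner components. Thus

$$r(B^i)-r(B^{i-1})\ge p_i+1 .$$

The edges of $Z^i\setminus Z^{i-1}$ can join only the inner components and one component of $Z^{i-1}/\theta$ inside each of $K_0$ and $K_\ell$. Thus, whether or not $i\in W_g$,

$$r(Z^i)-r(Z^{i-1})\le p_i+1 .$$

Finally, suppose $i\in W_g$ is not critical for $g$. Omitting $e_i$ splits $K_0,\dots,K_\ell$ into two parts, with $a\ge1$ and $b\ge1$ marked components, where $a+b=p_i+2$. The last bound then improves to $(a-1)+(b-1)=p_i$. Summing over the late $i\in J_g$ proves the lemma. ∎

**Lemma 7.** $\displaystyle\sum_{g\in R}\ \sum_{\text{late }i\in W_g}(p_i+\chi_{ig})\le\frac32\,n$.

*Proof.* Let $\kappa$ and $\kappa_g$ be the numbers of components of $H$ and $H-g$ at time $\theta$. Each node of $H$ lies in a hyperedge with at least two nodes, so $\kappa\le n/2$.

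Delete the hyperedges of $H$ one at a time. Deleting $g$ adds one less component than the number of remaining components that $g$ meets. That number can only be larger when other hyperedges have already been deleted, so the deletion adds at least $\kappa_g-\kappa$ components. Hence

$$\sum_{g\in R}(\kappa_g-\kappa)\le n-\kappa. \tag{5}$$

Now follow $H$ from time $\theta$ until it is empty. An absorption does not change it. A collision identifies two nodes and discards the hyperedges that have become singletons. If the new moat is inactive, its node is isolated and disappears. Let $d$ be the number of late collisions that produce an inactive moat. Counting the nodes of $H$, the components of $H$, and the components of $H-g$ shows that there are exactly

- $n-d$ late collisions,
- $\kappa-d$ late linking collisions, and
- $\kappa_g-d$ late collisions critical for $g$.

In particular, $\kappa_g-\kappa$ late collisions are critical for $g$ without being linking. Also,

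$$\sum_{\text{late }i}p_i=r(F)-(n-d)\le d .$$

Each collision lies in at most two sets $W_g$. The terms $p_i$ therefore contribute at most $2d$ to the sum in the lemma, and the terms $\chi_{ig}$ of linking collisions contribute at most $2(\kappa-d)$. By (5), the remaining terms contribute at most $n-\kappa$. The total is at most $n+\kappa\le 3n/2$. ∎

*Proof of Theorem 2.* Lemmas 5–7 give $\sum_g x_\theta(Q_g)\le3|\mathcal A^\theta|$ for all but finitely many $\theta$. Integrating and using (2), we obtain $\sum_g\xi_g\le\sum_Uy_U\le\mathsf{opt}_R$. Together with (3), this is (1) with $\beta=3$. ∎

## 4. A matching lower bound on the strictness factor

We place overlapping pairs along a path whose edges cost slightly more than 2. The costs are chosen so that a single moat sweeps the path from left to right. If one pair is removed, the sweep stops there, and the two sides finish separately. The removed pair then needs three edges: one to reach each side and one to cross between them. Hubs that AKR never reaches keep the optimum close to 2 per pair.

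### 4.1. The instance

Fix $m\ge3$ and put $\varepsilon=1/m$. For $q\ge1$, define

$$\mu_q=1-4^{-q},\qquad\lambda_q=1-3\cdot4^{-q},\qquad\pi(q)=\lfloor q/2\rfloor\bmod2 .$$

We will use that $\pi(q+2)\ne\pi(q)$ and that

$$\mu_{q}<\lambda_{q+1}<1,\qquad 1+\lambda_q<2\mu_q,\qquad 1+\lambda_q<2\lambda_{q'}\quad\text{for }q'>q. \tag{6}$$

A *gadget* has path vertices $v_1,\dots,v_{2m}$, which form the $m$ pairs

$$\{v_1,v_3\},\qquad\{v_j,v_{j+3}\}\ \ (j=2,4,\dots,2m-4),\qquad\{v_{2m-2},v_{2m}\}.$$

The $m-2$ pairs $\{v_j,v_{j+3}\}$ are called *inner*. The gadget also has four *anchors* $a_0,a_1,b_0,b_1$. Each anchor is paired with a private mate, whose only edge leads to the anchor and costs 2.

The other edges of the gadget are listed below. An edge with *offset* $\ell$ costs $2+\varepsilon\ell$.

| Edge | Range | Offset |
|---|---|---|
| $v_qv_{q+1}$ | $1\le q<2m$ | $2\mu_q$ |
| $v_1a_0$, $v_1a_1$ | | $1/4$ |
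| $v_qa_{\pi(q)}$ | odd $q\ge3$ | $2\lambda_q-1/4$ |
| $v_qb_{\pi(q)}$ | even $q<2m$ | $1$ |
| $v_{2m}b_0$, $v_{2m}b_1$ | | $1$ |

The instance consists of $m^2$ gadgets arranged in an $m\times m$ array, together with the following nonterminal vertices.

- For each row and each even $q$, a *hub* is adjacent to $v_q$ in all gadgets of that row.
- For each column and each odd $q$, a hub is adjacent to $v_q$ in all gadgets of that column.
- A vertex $z$ is adjacent to all $2m^2$ hubs.

The edges between hubs and gadgets, called *spokes*, cost $1+2\varepsilon$. The edges at $z$ cost 3.

There are $m^2(m+4)$ pairs. The spokes, the edges at $z$, and the edges from anchors to their mates form a feasible solution, so

$$\mathsf{opt}_R\le m^2\big(2m(1+2\varepsilon)+6+8\big)=m^2(2m+18). \tag{7}$$

### 4.2. The runs of AKR

We allow simultaneous events to be processed in any order. This includes the order produced by the perturbation of section 2.1.

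Up to time $1+\varepsilon$ no spoke can be tight, so the gadgets evolve independently. The next two lemmas show that every run we consider has ended by then.

At time 1, each anchor collides with its mate and becomes inactive, and every terminal has radius 1. We refer to time $1+\varepsilon\sigma$ as *local time* $\sigma$, and to $(\rho_x-1)/\varepsilon$ as the *excess* of a terminal $x$. An edge between terminals in distinct moats becomes tight when their excesses sum to its offset.

**Lemma 8.** *In a gadget with all its pairs present,* AKR *buys exactly the path $v_1,\dots,v_{2m}$ and the four edges from anchors to their mates.*

*Proof.* At local time $1/4$, the moat of $v_1$ absorbs those of $a_0$ and $a_1$. While this moat stays active, these two anchors have excess $\sigma-1/4$.

Every proper prefix $\{v_1,\dots,v_q\}$ separates a pair: that of its last even-indexed vertex, or that of $v_1$ if $q=1$. So all path vertices have excess $\sigma$, and the moat of $v_1$ collides with $v_{q+1}$ along $v_qv_{q+1}$ at local time $\mu_q$, for $q=1,\dots,2m-1$.

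No other edge intervenes. For odd $q\ge3$, the edge $v_qa_{\pi(q)}$ could not become tight before $\lambda_q$, and its ends share a moat from $\mu_{q-1}<\lambda_q$ on. The edges from the path to $b_0$ and $b_1$ could not become tight before local time 1, and the gadget is inactive from $\mu_{2m-1}<1$ on. ∎

**Lemma 9.** *Suppose the inner pair $\{v_j,v_{j+3}\}$ is removed from a gadget. Then* AKR *leaves $v_j$ and $v_{j+3}$ isolated. Omitting the mates of anchors, its other trees in the gadget have the vertex sets*

$$L=\{v_1,\dots,v_{j-1},\,v_{j+1},\,a_{\pi(j+1)}\},\qquad L'=\{v_{j+2},\,v_{j+4},\dots,v_{2m},\,b_{\pi(j+2)}\},$$

*$\{a_{\pi(j+3)}\}$, and $\{b_{\pi(j)}\}$.*

*Proof.* The vertices $v_j$ and $v_{j+3}$ are now nonterminals of radius 0. Their edges all cost more than $1+\varepsilon$, so none becomes tight by local time 1. Every remaining pair of path vertices lies within $L$ or within $L'$.

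As in Lemma 8, the moat of $v_1$ absorbs $a_0$ and $a_1$ and then collects $v_2,\dots,v_{j-1}$ along the path. It remains active, because it contains the mate of $v_{j+1}$. At local time $\lambda_{j+1}$ it collides with $v_{j+1}$ along $v_{j+1}a_{\pi(j+1)}$. AKR buys this edge and the edge $a_{\pi(j+1)}v_1$, but no edge from the path to the other anchor $a_{\pi(j+3)}$. The moat becomes inactive. Its path vertices have excess $\lambda_{j+1}$, and its two anchors have excess $\lambda_{j+1}-1/4$.

No edge from this moat to another terminal becomes tight by local time 1. There are three kinds of such edges, and (6) covers each:

- On $v_{j+1}v_{j+2}$, the excesses sum to at most $\lambda_{j+1}+1<2\mu_{j+1}$.
- On $v_qa_{\pi(q)}$ with odd $q\ge j+5$, they sum to at most $1+\lambda_{j+1}-1/4<2\lambda_q-1/4$.
- On an edge to $b_0$ or $b_1$, they sum to at most $\lambda_{j+1}<1$, since these anchors have excess 0 until local time 1.

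Meanwhile, $v_{j+4},\dots,v_{2m}$ merge along the path at local times $\mu_{j+4},\dots,\mu_{2m-1}$. Each intermediate moat separates the pair of its last even-indexed vertex. The final moat $Y=\{v_{j+4},\dots,v_{2m}\}$ contains the mate of $v_{j+2}$ and so is active as well.

At local time 1, the edges that become tight are $v_{j+2}b_{\pi(j+2)}$ and the edges from $Y$ to $b_0$ and $b_1$. Both of these anchors are adjacent to $v_{2m}\in Y$. In whatever order the edges are processed, the moats of $v_{j+2}$ and $Y$ collide, and the purchased path leads from $v_{j+2}$ through $b_{\pi(j+2)}$ directly into $Y$. The anchor $b_{\pi(j)}$ may be absorbed, but it is not on this path. All remaining pairs are now connected. ∎

### 4.3. The cost of reconnecting a pair

**Lemma 10.** *Every inner pair $g$ satisfies $c_{G|F_{-g}}(g)\ge6$.*

*Proof.* Let $g=\{s,t\}$ with $s=v_j$ and $t=v_{j+3}$. Lemma 9 describes $F_{-g}$ in the gadget of $g$, and Lemma 8 describes it in all other gadgets. The hubs and $z$ are isolated in $F_{-g}$.

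Consider an $s,t$-path in $G|F_{-g}$. If it visits $z$, it costs at least 6. Otherwise, divide it into *steps*, each consisting of one gadget edge or of two spokes at a common hub. Every step costs at least 2.

One step from $s$ leads to $L$, to the tree of $b_{\pi(j)}$, or to the contracted path of another gadget in the same row. One step from $t$ leads to $L'$, to the tree of $a_{\pi(j+3)}$, or to the contracted path of another gadget in the same column. These two lists are disjoint, and neither contains $s$ or $t$. The path therefore has at least three steps. ∎

*Proof of Theorem 1.* There are $m^2(m-2)$ inner pairs. For AKR, Lemma 10 and (7) give

$$\frac{\sum_{g\in R}c_{G|F_{-g}}(g)}{\mathsf{opt}_R}\ \ge\ \frac{6(m-2)}{2m+18}\ =\ 3-\frac{33}{m+9}.$$

GW returns subsets of the forests of AKR, so its reconnection costs are at least as large. Summing (1) over all pairs shows that any valid $\beta$ is at least this ratio.

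Finally, every edge listed in Lemma 8 is needed by some pair, so both algorithms return the same forest on $R$. It costs at least $m^2\big(2(2m-1)+8\big)=m^2(4m+6)$. By (7), this is at least $\big(2-\frac{15}{m+9}\big)\mathsf{opt}_R$. ∎
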